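# Large-Signal Stability of Current-Mode Control Beyond the Circle Criterion: Sharp Limits on Random and Repeating Sensor Interference

Claude

*Autonomous unpublished manuscript*

**Abstract**—Interference on the current sensor can destabilize a current-mode converter. Cui and Avestruz proved that the constant off-time current loop is globally stable when the Lipschitz constant of the interference is below half the ramp slope $m_1$. We extend this to a criterion that also accounts for how strongly the interference is locked to the switching. The criterion contains theirs and is necessary and sufficient for stability over each interference class, apart from boundary cases. For interference that is stationary in time and independent between cycles, the limit rises from $0.5\,m_1$ to $3.114\ldots m_1$, which is optimal. If such interference is a random-phase tone or a continuously differentiable Gaussian process, no limit is needed. For random interference, stability means that two trajectories exposed to the same interference merge almost surely. We also give an exact criterion for repeating interference with a monotonic sensor output. The results cover variable- and fixed-frequency control. They assume constant ramp slopes, a loop that is stable without interference, and inactive on-time limits.

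## I. Introduction

Peak current-mode control ends each on time when the sensed inductor current reaches a command. At high switching frequencies, ringing and coupled signals on the sensor can be steeper than the current ramp. They then change the gain of the current loop and can cause subharmonics, much as a duty cycle above 50% does in a fixed-frequency converter [1].

Cui and Avestruz [2] modeled this loop as a Lure system. Let $m_1$ and $m_2$ be the rising and falling ramp slopes, and let $\Lambda$ bound the Lipschitz constant of the interference. They obtained global asymptotic stability from the circle criterion when

$$\Lambda<\frac{m_1}{2}\ \ \text{(constant off-time)},\qquad \Lambda<\frac{m_1-m_2}{2}\ \ \text{(fixed frequency)}. \tag{1}$$

Later work enlarges the margin by changing the circuit. A compensation slope $m_s$ raises the limit by $m_s$ [3]. Low-pass filtering [4] and comparator overdrive delay [5] attenuate the interference until a half-slope condition holds. When the ramps depend on the output voltage, the known condition is more restrictive [6]. We do not treat that coupling.

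All of these analyses allow the comparator to meet the worst slope in every cycle. This is pessimistic when the phase of the interference varies. A nearly flat part of the sensor output produces a large gain, but it spans few current levels and seldom causes the trigger.

This paper quantifies that effect for the loop of [2], with or without slope compensation.

1. Theorem 1 gives the stability region, up to its boundary, in terms of $\Lambda$ and a *lock index* $\kappa\in[1,\infty]$. The case $\kappa=\infty$ imposes no further assumption and gives (1). For $\kappa=1$, the constant off-time limit is $3.114\ldots m_1$. The fixed-frequency limit then exceeds $1.77\,m_1$ at every duty cycle below 50%, whereas the limit in (1) tends to zero there as the duty cycle approaches 50%.
2. For smooth stationary interference drawn independently in each cycle, Theorem 2 shows that one explicit small-signal exponent guarantees large-signal stability when it is negative. Theorem 3 shows that it is negative for every random-phase tone and every Gaussian process in this class.
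3. For repeating interference with a strictly increasing sensor output, Theorem 4 replaces (1) by a necessary and sufficient condition on the waveform.

Theorems 1–3 permit a non-monotonic sensor output, and hence a discontinuous static current mapping, which [2] excludes.

Several of the tools are established. Contraction on average is surveyed in [7]. Global synchronization is derived from local stability and recurrence in [8], [9], although the sign of a Lyapunov exponent does not decide synchronization in general [10]. Our formula for the slope at the trigger is of Rice–Durbin type [11]. Stabilization by dither is classical [12], and Theorem 4 is related to Coppel's two-cycle criterion [13].

Section II develops the model and the criteria, and Section III concludes. The longer proofs are in the appendices.

## II. Mean Trigger Time Approach

### A. Current Control Loop with First-Event Triggering

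Let $I_c$ be a constant command and $i_v[n]$ the valley current. Let $w_n(t)$ be the interference in cycle $n$, with $t$ measured from turn-on. Put $m=m_1+m_s$, where $m_s\ge0$. The on time $t_{\rm on}[n]$ is the first $t$ at which $i_v[n]+mt+w_n(t)\ge I_c$. If $T_{\rm on}$ is the on time that balances the two ramps, then

$$i_v[n+1]=i_v[n]+km\,(t_{\rm on}[n]-T_{\rm on}),$$

where $k=m_1/m$ for constant off-time and $k=(m_1+m_2)/m$ for fixed frequency. Valley control follows by reversing signs and exchanging $m_1$ and $m_2$.

Define

$$y[n]=\frac{I_c-i_v[n]}{m}-T_{\rm on},\qquad \hat w_n(x)=\frac{w_n(T_{\rm on}+x)}{m},\qquad F_n(x)=x+\hat w_n(x).$$

The loop becomes

$$y[n+1]=y[n]-k\,\tau_n(y[n]),\qquad \tau_n(y)=\min\{x\in\mathbb R:F_n(x)\ge y\}. \tag{2}$$

**Standing assumptions.** We take $0<k<2$, which is the stability condition without interference. Each $w_n$ is continuous and satisfies $w_n(t)=o(|t|)$ as $|t|\to\infty$. Hence $\tau_n$ is finite and strictly increasing, and $F_n(\tau_n(y))=y$. It may have jumps. As in the Lure model of [2], the on time in (2) is unconstrained. Section II-G restores the limits for bounded interference.

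### B. Interference

The waveforms may be deterministic or random. Let $\mathcal F_n$ be the $\sigma$-field generated by $w_0,\dots,w_{n-1}$.

**Definition 1.** The interference has *lock index at most* $\kappa\in[1,\infty]$ if, for all $n$ and all $y<y'$,

$$\mathbb E\big[\tau_n(y')-\tau_n(y)\mid\mathcal F_n\big]\le\kappa\,(y'-y)\quad\text{almost surely}. \tag{3}$$

Thus $\kappa$ bounds the sensitivity of the mean trigger time to the command. Dependence between cycles is allowed, and every interference satisfies (3) with $\kappa=\infty$. By monotonicity and rational approximation, (3) extends to $\mathcal F_n$-measurable $y$ and $y'$.

**Definition 2.** The interference is *free-running* if the $w_n$ are independent copies of a strictly stationary process with continuously differentiable paths.

An example is a smooth periodic waveform whose phase is uniform and independent in each cycle. Free-running interference satisfies (3) with $\kappa=1$, however large it is (Lemma 1, Appendix A).

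### C. Dynamical Mapping

Non-repeating interference feeds through to the inductor current, so there is generally no equilibrium. We therefore compare two solutions $y,y'$ of (2) that have deterministic initial values and the same waveforms $w_n$. Let $r[n]=|y'[n]-y[n]|$.

**Definition 3.** The loop is *globally stable* if:

1. $r[n]\to0$ almost surely for every pair of initial values; and
2. for each $\varepsilon>0$ there is $\delta>0$ such that $r[0]\le\delta$ implies $\mathbb P(\sup_n r[n]>\varepsilon)\le\varepsilon$.

The stability is *exponential* if $r[n]=O(e^{\gamma n})$ almost surely for some $\gamma<0$.

By (2), the on times and peak currents then merge as well. For a deterministic loop with an equilibrium, Definition 3 implies global asymptotic stability.

When $r[n]>0$, we have exactly $r[n+1]=|a[n]|\,r[n]$, with the large-signal pole

$$a[n]=1-k\,\frac{\tau_n(y'[n])-\tau_n(y[n])}{y'[n]-y[n]}.$$

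Suppose every $w_n$ has Lipschitz constant at most $\Lambda$, and put $\lambda=\Lambda/m$. The difference quotients of $F_n$ lie in $[1-\lambda,1+\lambda]$. Together with (3), this gives

$$a_{\min}\le a[n]\le a_{\max},\qquad \mathbb E\big[a[n]\mid\mathcal F_n\big]\ge\bar a, \tag{4}$$

where

$$a_{\min}=1-\frac{k}{1-\lambda},\qquad a_{\max}=1-\frac{k}{1+\lambda},\qquad \bar a=1-k\kappa,$$

and $a_{\min}=-\infty$ if $\lambda\ge1$. Condition (1) and its slope-compensated form both read $a_{\min}>-1$.

### D. Large-Signal Stability with Slope-Bounded Interference

Theorem 1 shows that the pole may leave the unit circle by an arbitrary amount, provided its mean is controlled. When $a_{\min}\le-1<\bar a$, define

$$s=\max_{1\le u\le-a_{\min}}\frac{\ln u}{u+\bar a},\qquad \Gamma=|a_{\max}|\,e^{s(a_{\max}-\bar a)}. \tag{5}$$

**Theorem 1.** Fix $\Lambda>0$ and $\kappa\in[1,\infty]$. Consider the class of all interference with Lipschitz constant at most $\Lambda$ and lock index at most $\kappa$.

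(a) The loop (2) is globally exponentially stable for every member of the class if

$$a_{\min}>-1,\qquad\text{or}\qquad a_{\min}\le-1<\bar a\ \text{ and }\ \Gamma<1.$$

(b) Suppose $a_{\min}<-1$. If $\bar a<-1$, or if $\bar a>-1$ and $\Gamma>1$, then the loop fails to be globally stable for some bounded member of the class.

Every case not covered has $a_{\min}=-1$, $\bar a=-1$, or $\Gamma=1$.

*Proof of (a).* If $a_{\min}>-1$, then (4) gives a uniform contraction.

In the other case, $0\le s<1$, because the maximum in (5) is attained and $\ln u\le u-1<u+\bar a$. Choose $\sigma\in(s,1)$ so close to $s$ that $\varphi(a)=|a|e^{\sigma(a-\bar a)}$ satisfies $\varphi(a_{\max})<1$. We check that $\varphi<1$ on $[a_{\min},a_{\max}]$:

- For $a\ge0$, $\varphi$ is increasing.
- For $-1\le a\le0$, we have $\varphi(a)\le\varphi(-1)<1$, since $ue^{-\sigma u}$ increases on $[0,1]$.
- For $a_{\min}\le a\le-1$, the bound follows from (5) and $\sigma>s$.

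Since $\varphi$ is continuous and vanishes at $-\infty$, there is $c>0$ such that

$$\ln|a|\le-c-\sigma(a-\bar a),\qquad a_{\min}\le a\le a_{\max}. \tag{6}$$

The right side exceeds $-c-2$. Hence $Z=\max\{\ln|a[n]|,-c-2\}$ obeys the same bound, and (4) gives $\mathbb E[Z\mid\mathcal F_n]\le-c$. Also, $|a|\le1+(1-a)$ for $a\le 1$, so $\mathbb E[\,|a[n]|\mid\mathcal F_n]\le3$.

For $0<p\le\frac12$, Taylor's formula and the inequality $z^2\le3e^{z/2}$ for $z\ge0$ give

$$|a[n]|^p\le e^{pZ}\le1+pZ+\tfrac{p^2}{2}\big((c+2)^2+3|a[n]|\big).$$

For small $p$, therefore, $\mathbb E[\,|a[n]|^p\mid\mathcal F_n]\le q$ with a constant $q\in(0,1)$. Thus $q^{-n}r[n]^p$ is a nonnegative supermartingale. Its maximal inequality yields

$$\mathbb P\big(r[n]>Kq^{n/p}\,r[0]\text{ for some }n\big)\le K^{-p},\qquad K>0. \tag{7}$$

This proves global exponential stability. ∎

Part (b) and the next corollary are proved in Appendix C. Let

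$$s_k=\sup_{u>1}\frac{\ln u}{u+1-k},\qquad \lambda^*(k)=\frac{k}{1-a^*}-1,$$

where $a^*$ is the unique root in $(0,1)$ of $a\,e^{s_k(a+k-1)}=1$.

**Corollary 1.** For lock index $1$, the loop is globally exponentially stable if $\Lambda<\lambda^*(k)\,m$. If $\Lambda>\lambda^*(k)\,m$, global stability fails for some trigonometric polynomial with Lipschitz constant at most $\Lambda$ and independent uniform phases. Moreover, $\lambda^*(1)=3.114\ldots$, and $\lambda^*(k)>1.77$ for all $k\in(0,2)$.

**Table I.** Limits on $\Lambda/m_1$ without slope compensation.

| Control | $k$ | Limit (1) | Limit for $\kappa=1$ |
|---|---|---|---|
| Constant off-time | 1 | 0.5 | 3.114 |
| Fixed frequency, duty cycle 1/3 | 1.5 | 0.25 | 2.752 |
| Fixed frequency, duty cycle 9/19 | 1.9 | 0.05 | 2.231 |

Dither makes the same limit available for deterministic interference, at the cost of added ripple.

**Corollary 2.** Let the $w_n$ be deterministic, with $|w_n|\le A$ and Lipschitz constants at most $\Lambda<\lambda^*(k)m$. In each cycle, add to the command an independent offset that is uniform on $[-H/2,H/2]$. The loop is globally exponentially stable for all sufficiently large $H$.

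*Proof.* We regard the offset as part of the interference. Let $h=H/m$, and let $\tau_n$ be the trigger map without dither. The left side of (3) equals

$$\frac1h\int_y^{y'}\big[\tau_n(z+\tfrac h2)-\tau_n(z-\tfrac h2)\big]\,dz\le\Big(1+\frac{2A}{H}\Big)(y'-y),$$

because $|\tau_n(z)-z|\le A/m$. Enlarge $\lambda$, if necessary, so that $1\le\lambda<\lambda^*(k)$. At $\kappa=1$ we have $\bar a>-1$ and $\Gamma<1$ (Appendix C). Both persist for $\kappa$ near $1$, so Theorem 1 applies. ∎

### E. Large-Signal Stability and Transient Performance with Free-Running Interference

For a given free-running process, the worst case in Theorem 1 can be replaced by an average. Drop the cycle index, and let

$$U=F'(0),\qquad \mathcal R=\{F(x)\le F(0)\text{ for all }x\le0\}.$$

On $\mathcal R$ we have $U\ge0$. Define

$$\chi=\mathbb E\Big[\mathbf 1_{\mathcal R}\,U\ln\Big|1-\frac kU\Big|\Big]\in[-\infty,\infty), \tag{8}$$

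where the integrand is zero at $U=0$. Here $1-k/U$ is the small-signal pole. The weight $\mathbf 1_{\mathcal R}U$ is the relative rate at which the slope $U$ causes a trigger.

**Theorem 2.** Let the interference be free-running.

(a) If $\chi<0$, the loop (2) is globally stable, and $r[n]=O(e^{\gamma n})$ almost surely for every $\gamma>\chi$.

(b) Let $\hat w_n(x)=g(x+\theta_n)$, where $g$ is a nonconstant trigonometric polynomial of least period $\ell$ and the $\theta_n$ are independent and uniform on $[0,\ell)$. If $\chi>0$ and $r[0]\notin\ell\mathbb Z$, then $\mathbb P(r[n]\to0)=0$.

The proof is in Appendix B. For two standard interference models the exponent is always negative, so the slope limit disappears.

**Theorem 3.** For every $k\in(0,2)$, we have $\chi<0$, and hence global exponential stability of (2), in each of the following cases.

(a) $w_n(t)=A\sin(\omega t+\theta_n)$, with arbitrary $A$ and $\omega$ and independent phases uniform on $[0,2\pi)$.

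(b) The $w_n$ are independent copies of any stationary Gaussian process with continuously differentiable paths.

The proof is in Appendix D. The theorem concerns the decay of transients. The ripple caused directly by the interference remains.

### F. Large-Signal Stability with Repeating Interference

Now let $w_n=w$ be deterministic and bounded. The latched comparator responds to the running maximum $\bar F(x)=\max_{x'\le x}F(x')$.

**Theorem 4.** Suppose $\bar F(-x)<\bar F(0)<\bar F(x)$ for all $x>0$. Then $y^*=\bar F(0)$ is an equilibrium of (2), and it is globally asymptotically stable if

$$\bar F(x)-\bar F(-x)>kx\qquad\text{for all }x>0. \tag{9}$$

If $F$ is strictly increasing, then (9) is also necessary, and it reads

$$\frac{w(T_{\rm on}+x)-w(T_{\rm on}-x)}{2x}>-\Big(1-\frac k2\Big)m\qquad\text{for all }x>0. \tag{10}$$

*Proof.* We have $\bar F(\tau(y))=y$. The hypothesis therefore gives $\tau(y^*)=0$ and continuity of $\tau$ at $y^*$. Consecutive trigger times $x,x'$ satisfy

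$$\bar F(x')=\bar F(x)-kx. \tag{11}$$

For any pair satisfying (11) with $x\ne0$, condition (9) gives $\bar F(-|x|)<\bar F(x')<\bar F(|x|)$. Hence $|x'|<|x|$. Thus $|\tau(y[n])|$ is nonincreasing, which proves Lyapunov stability.

If its limit were positive, a convergent subsequence of consecutive pairs would give a solution of (11) with $|x'|=|x|>0$. This is impossible, so $y[n]\to y^*$.

Conversely, let $F$ be strictly increasing and let (9) fail. Since $F(x)-F(-x)-kx\to\infty$, there is $x>0$ with $F(x)-F(-x)=kx$. Then $F(x)$ and $F(-x)$ form a two-cycle of (2). ∎

Condition (1) implies (10). Unlike (1), condition (10) is one-sided and involves only the odd part of the interference about $T_{\rm on}$.

### G. On-Time Limits

**Proposition 1.** Suppose $|w_n|\le A$, the comparator is enabled at $T_{\rm on}-b_1$, and turn-off is forced at $T_{\rm on}+b_2$, where

$$\min(b_1,b_2)>\frac Am\Big(1+\frac{k}{1-|1-k|}\Big).$$

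Then every solution obeys (2) after a number of cycles that is bounded in terms of its initial value and these parameters. Consequently, for such interference, the almost sure exponential convergence in Theorems 1(a), 2(a), and 3(a) holds with the limits present.

The proof is in Appendix E. For uncompensated constant off-time control, the required margin is $2A/m_1$, whatever the interference frequency. The proposition does not cover Gaussian interference, which is unbounded.

## III. Conclusion

The half-slope limit of the circle criterion is the fully locked case of a larger stability region, which we determined up to its boundary. In the constant-slope model with inactive on-time limits, a constant off-time loop tolerates free-running interference about 6.2 times steeper than (1) allows. Free-running tones and Gaussian processes never destabilize a loop that is stable without them. The extension to ramps that depend on the output voltage remains open.

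## Appendix A: Trigger Statistics

For free-running interference, put $X(r)=(\tau(r)-\tau(0))/r$ for $r>0$, and $V=F'(\tau(0))$.

**Lemma 1.**

(i) For every $y$, the quotient $(\tau(y+r)-\tau(y))/r$ has the law of $X(r)$, and $\mathbb EX(r)=1$.

(ii) $X(r)\to1$ in $L^1$ as $r\to\infty$.

(iii) $\mathbb Ef(V)=\mathbb E[\mathbf 1_{\mathcal R}Uf(U)]$ for every measurable $f\ge0$. In particular, $V>0$ almost surely, and

$$\mathbb E[\mathbf 1_{\mathcal R}U]=1,\qquad \mathbb E[1/V]\le1,\qquad \chi=\mathbb E\ln|1-k/V|.$$

(iv) $X(r)\to1/V$ almost surely as $r\downarrow0$.

*Proof.* (i) The process

$$\zeta(y)=\tau(y)-y=\min\{x:x+\hat w(x+y)\ge0\}$$

is stationary, which gives the first claim. Clip $\zeta(r)$ and $\zeta(0)$ to $[-K,K]$. The difference of the clipped values has mean zero. As $K\to\infty$, its positive and negative parts increase to those of $\zeta(r)-\zeta(0)$. Since $\zeta(r)-\zeta(0)\ge-r$, this variable is integrable and has mean zero.

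(ii) By stationarity, $X(r)-1=(\zeta(r)-\zeta(0))/r\to0$ in probability. Moreover, $\mathbb E|X(r)-1|=2\,\mathbb E(1-X(r))_+$, and the last integrand is at most $1$.

(iii) The running maximum $\bar F$ is locally Lipschitz and maps $\mathbb R$ onto $\mathbb R$. Almost everywhere, $\bar F'=F'\mathbf 1_{\{F=\bar F\}}$. Wherever $\bar F'(x)>0$, we have $\tau(\bar F(x))=x$. The substitution $y=\bar F(x)$ gives

$$\int_0^1 f\big(F'(\tau(y))\big)\,dy=\int_{\mathbb R}\mathbf 1_{[0,1]}\big(x+\hat w(x)\big)\,\mathbf 1_{\{F(x)=\bar F(x)\}}\,F'(x)f(F'(x))\,dx.$$

Take expectations and use stationarity. The left side becomes $\mathbb Ef(V)$. The right side becomes

$$\int_{\mathbb R}\mathbb E\big[\mathbf 1_{[0,1]}(x+\hat w(0))\,\mathbf 1_{\mathcal R}Uf(U)\big]\,dx=\mathbb E[\mathbf 1_{\mathcal R}Uf(U)].$$

(iv) Since $V>0$, the function $F$ increases near $\tau(0)$, and it is negative before $\tau(0)$. For small $r>0$, therefore, $\tau(r)$ is the local inverse of $F$ at $r$. ∎

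## Appendix B: Proof of Theorem 2

By Lemma 1(i), $r[n]$ is a Markov chain with respect to $\mathcal F_n$. Its transition is $r\mapsto r|1-kX(r)|$, and $0$ is absorbing.

### A. Negative Exponent

*Small separations.* Fix $\gamma\in(\chi,0)$. By monotone convergence, $(\mathbb E|1-k/V|^p-1)/p\to\chi$ as $p\downarrow0$. Choose $p\in(0,1)$ with

$$\mathbb E|1-k/V|^p<q:=e^{p\gamma}.$$

The variables $|1-kX(r)|^p$ are bounded in $L^{1/p}$ and hence uniformly integrable. By Lemma 1(iv), there is $\delta>0$ such that $\mathbb E|1-kX(r)|^p\le q$ for $0<r\le\delta$.

The process $q^{-n}r[n]^p$, stopped when $r[n]$ first exceeds $\delta$, is a nonnegative supermartingale. Thus

$$\mathbb P\big(\sup_n r[n]>\delta\big)\le(r[0]/\delta)^p.$$

The same holds for every smaller $\delta$, which proves condition 2 of Definition 3. The supermartingale is almost surely bounded. Hence, from any $r[0]\le\delta/2$, the event $\mathcal E=\{r[n]=O(e^{\gamma n})\}$ has probability at least $1-2^{-p}$.

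*Large separations.* By Lemma 1(ii) and $|1-k|<1$, there are $R>\delta$ and $q_1<1$ with $\mathbb E|1-kX(r)|\le q_1$ for $r>R$. Starting from $r$, the probability of remaining above $R$ for $j$ steps is at most $q_1^j r/R$. The chain therefore visits $[0,R]$ infinitely often, almost surely.

*Intermediate separations.* Since $F$ is Lipschitz on $[\tau(0),\tau(R)]$, we have $\inf_{0<r\le R}X(r)>0$ almost surely. Markov's inequality gives $\mathbb P(kX(r)>2-\eta)\le k/(2-\eta)$. Because $k<2$, a sufficiently small $\eta>0$ satisfies

$$\mathbb P\big(|1-kX(r)|\le1-\eta\big)\ge\eta,\qquad 0<r\le R.$$

Choose $N$ with $(1-\eta)^NR\le\delta/2$. Whenever $r[n]\le R$, we then have

$$\mathbb P(\mathcal E\mid\mathcal F_n)\ge\eta^N(1-2^{-p}).$$

This occurs infinitely often, while $\mathbb P(\mathcal E\mid\mathcal F_n)\to\mathbf 1_{\mathcal E}$ by Lévy's zero–one law. Hence $\mathbb P(\mathcal E)=1$. ∎

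### B. Positive Exponent

Let $G(t)=t+g(t)$, $L=\max|G'|$, $t=\tau(0)+\theta$, and $\Delta=rX(r)$. Then $t$ is the first time at which $G$ reaches $\theta$. It lies in a fixed interval of length $\ell$. Since $G(t)=\theta$ and $G$ is $L$-Lipschitz, $t$ has a density bounded by $L/\ell$. Also,

$$G(t+\Delta)-G(t)=r. \tag{12}$$

*The solutions never coincide.* Suppose $\Delta$ has an atom at $d$. By (12), the trigonometric polynomial $g(\cdot+d)-g$ equals $r-d$ on a set of positive measure, and hence everywhere. Its mean is zero, so $r=d\in\ell\mathbb Z$. By induction, $r[0]\notin\ell\mathbb Z$ implies that almost surely $r[n]\notin\ell\mathbb Z$ for all $n$. In particular, $r[n]>0$.

*The logarithms are bounded in $L^2$.* Put $h=r/k$ and

$$Q_h(t)=\frac{G(t+h)-G(t)}{h}-k.$$

By (12), $|Q_h(t)|\le L|h-\Delta|/h=L\,|1-kX(r)|$. If $g$ has degree $N$, then for small $h$ we can factor

$$|Q_h(t)|=c_h\prod_{j=1}^{2N}\big|e^{2\pi it/\ell}-z_j(h)\big|,$$

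where $c_h$ tends to a positive limit as $h\downarrow0$. The negative part of $\ln|e^{i\phi}-z|$ is bounded in $L^2[0,2\pi]$, uniformly in $z\in\mathbb C$. Together with the density bound, this bounds the negative part of $\ln|1-kX(r)|$ in $L^2$ for small $r$. The positive part is bounded in $L^2$ because $\mathbb EX(r)=1$.

*Conclusion.* By Lemma 1(iv) and uniform integrability, there is $\delta>0$ such that, for $0<r\le\delta$, the variable $\ln|1-kX(r)|$ has mean at least $\chi/2$ and uniformly bounded variance. The martingale differences

$$\mathbf 1_{\{r[n]\le\delta\}}\Big(\ln|a[n]|-\mathbb E\big[\ln|a[n]|\mid\mathcal F_n\big]\Big)$$

therefore have averages tending to zero almost surely. On the event $r[n]\to0$, this forces $\liminf n^{-1}\ln r[n]\ge\chi/2>0$, a contradiction. ∎

## Appendix C: Proofs of Theorem 1(b) and Corollary 1

### A. The Case $\bar a<-1$

The hypotheses allow us to choose $\lambda_0$ with

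$$1-k/2<\lambda_0<\min\{\lambda,\,1-1/\kappa\}.$$

Take $\hat w_n(x)=-\lambda_0\sin x$. Then $\tau'\le1/(1-\lambda_0)\le\kappa$, so this interference belongs to the class. The equilibrium $y=0$ has pole $1-k/(1-\lambda_0)<-1$ and is unstable. ∎

### B. The Case $\bar a>-1$ and $\Gamma>1$

*An extremal pole distribution.* Let $u^*$ attain the maximum in (5), and put $a_1=-u^*$ and $a_2=a_{\max}$. Since $a_1<\bar a<a_2$, there are positive weights with $\beta_1+\beta_2=1$ and $\beta_1a_1+\beta_2a_2=\bar a$. We have

$$\ln|a_1|=-s(a_1-\bar a),\qquad \ln|a_2|>-s(a_2-\bar a),$$

so $\sum_i\beta_i\ln|a_i|>0$.

Set $v_i=k/(1-a_i)$. These numbers are positive, differ from $k$, and lie in $[1-\lambda,1+\lambda]$. Also, $\sum_i\beta_i/v_i=\kappa$. Let $v$ be the 1-periodic step function that equals $v_i$ on an interval of length $\beta_i/(\kappa v_i)$. Then

$$\int_0^1v\,dx=\frac1\kappa,\qquad \kappa\int_0^1v\ln\Big|1-\frac kv\Big|\,dx>0. \tag{13}$$

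*Limiting the bandwidth.* Convolve $v$ with a fixed smooth probability density, positive in the interior of its support interval and rescaled to width $\eta$. This preserves the mean and the bounds $v_1\le v\le v_2$. Every crossing of the level $k$ is transversal, and the second integral in (13) changes by $O(\eta)$.

Fix a small $\eta$ and take Fejér means. They preserve the mean and the bounds, and they converge in $C^1$. By transversality, the logarithmic singularities are uniformly integrable, so the integrals converge. We may thus assume that $v$ is a nonconstant trigonometric polynomial with values in $[v_1,v_2]$ that satisfies (13).

*The unstable loop.* Choose a periodic $g$ with $g'=\kappa v-1$. With independent uniform phases, let

$$F_n(x)=\frac{x+g(x+\theta_n)}{\kappa}.$$

Its slope lies in $[v_1,v_2]$. The variable $\kappa y$ obeys (2) with gain $k\kappa\in(0,2)$ and free-running interference $g(x+\theta_n)$. By Lemma 1(i), (3) holds with equality. The exponent (8) of the rescaled loop is the positive quantity in (13). By Theorem 2(b), arbitrarily close initial values almost surely fail to merge.

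If $\kappa=1$, the interference is the trigonometric polynomial $g(x+\theta_n)$, and we are done.

If $\kappa>1$, it remains to make the interference bounded. Since $g$ is bounded and $|1-k\kappa|<1$, some interval $[-B,B]$ with $B>0$ is invariant for $y$. Keep $F_n$ where $|F_n|\le B$, and continue it with slope $1$ elsewhere. Then $\tau_n$ is unchanged on $[-B,B]$ and has slope $1\le\kappa$ outside. The new interference is bounded, belongs to the class, and has the same solutions in $[-B,B]$. ∎

### C. Proof of Corollary 1

Let $\kappa=1$ and $\lambda\ge1$. Then $a_{\min}=-\infty$, $\bar a=1-k$, and $s=s_k$. The function $|a|e^{s_k(a+k-1)}$ is below $1$ on $(-1,0]$. On $[0,1]$ it increases from $0$ to $e^{ks_k}>1$. Hence $\Gamma<1$ for $\lambda<\lambda^*(k)$, and $\Gamma>1$ for $\lambda>\lambda^*(k)$.

It remains to show that $\lambda^*(k)>1.77$, after which $\lambda<1$ is covered by inclusion of the classes. Put $\xi=1/2.77$ and $f(k)=k^{-1}\ln(1-k\xi)$. At $\lambda=1.77$, the condition $\Gamma<1$ reads

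$$f(k)+(1-\xi)s_k<0.$$

The power series of $f$ shows that it is concave and at most $-\xi$. The function $s_k$ is nondecreasing and convex on $(0,2]$, being a supremum of such functions. Also, $s_1=1/e$ and $s_2=1$.

For $k\le1$, the left side is at most $-\xi+(1-\xi)/e<0$. For $1\le k\le2$, we use $f(2)<-0.640$ and $f'(2)>-0.33$. The tangent to $f$ and the chord of $s_k$ give

$$f(k)\le-0.640+0.33(2-k),\qquad (1-\xi)s_k\le0.639-0.40(2-k).$$

Their sum is negative.

Finally, for $k=1$ the equation $a^*e^{a^*/e}=1$ gives $a^*=0.75694\ldots$ and $\lambda^*(1)=3.114\ldots$. ∎

## Appendix D: Proof of Theorem 3

By Theorem 2(a), it suffices to prove $\chi<0$.

### A. Random-Phase Tone

Rescaling time and amplitude together leaves $\chi$ unchanged. We may therefore take the sensor output to be a uniformly shifted copy of $G(t)=t+\lambda\sin t$, where $\lambda=|A\omega|/m$.

Suppose $\lambda\le1$. Then $V\le2$, so $a=1-k/V\le1-k/2$. Lemma 1(iii) gives $\mathbb Ea\ge1-k$. By Appendix C, inequality (6) holds for the parameters $\lambda=\kappa=1$. Taking its expectation gives $\chi\le-c<0$.

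Suppose $\lambda>1$, and let $t_0=\arccos(-1/\lambda)$. Within the period $(t_0-2\pi,t_0]$, the function $G$ equals its running maximum exactly on $[t_1,t_0]$, where $t_1\in(-t_0,t_0)$ and $G(t_0)-G(t_1)=2\pi$. By Lemma 1(iii), $V$ has density

$$\rho(v)=\frac{N(v)}{2\pi}\,\frac{v}{\sqrt{\lambda^2-(v-1)^2}},\qquad 0<v<1+\lambda,$$

where $N(v)$ counts the solutions of $G'(t)=v$ in $[t_1,t_0]$.

On $(0,2)$, the count $N$ is positive and nondecreasing:

- If $t_1\le0$, the interval $[0,t_0]$ contributes one solution for every $v$. The interval $[t_1,0)$ contributes another exactly when $v\ge G'(t_1)$.
- If $t_1>0$, then $G'$ decreases on $[t_1,t_0]$, and $2\pi=\int_{t_1}^{t_0}G'\,dt\le\pi G'(t_1)$. Hence $N=1$ on $(0,2)$.

The last factor of $\rho$ equals $\big((\lambda^2-1)v^{-2}+2v^{-1}-1\big)^{-1/2}$, which is strictly increasing. Thus $\rho$ is strictly increasing on $(0,2)$. Pairing $v$ with $k-v$ gives

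$$\chi=\int_0^{k/2}\big[\rho(v)-\rho(k-v)\big]\ln\frac{k-v}{v}\,dv+\int_k^{1+\lambda}\rho(v)\ln\Big(1-\frac kv\Big)\,dv<0.\qquad∎$$

### B. Gaussian Interference

We use Prékopa's theorem [14]: integrating a log-concave function on $\mathbb R^{i+j}$ over $\mathbb R^j$ gives a log-concave function on $\mathbb R^i$.

**Lemma 2.** If $Y\ge0$ has a log-concave density and mean $\mu\ge1$, then $\mathbb E\big[Y\ln|1-2/Y|\big]<0$.

*Proof.* For $v>0$ with $v\ne1$, we claim that

$$v\ln\Big|1-\frac2v\Big|<2(1-v)-\tfrac53(1-v)_+^2+2(v-2)_+. \tag{14}$$

For $v>1$, this follows from $\ln z<z-1$ for $z\ne1$. For $v=1-z$ with $0<z<1$, the series for the logarithm gives

$$(1-z)\ln\frac{1+z}{1-z}<2z(1-z)+\frac{2z^3}{3(1+z)}\le2z-\tfrac53z^2.$$

By Prékopa's theorem, $S(v)=\mathbb P(Y>v)$ and $J(v)=\int_v^\infty S=\mathbb E(Y-v)_+$ are log-concave. Let $\delta=\mathbb E(1-Y)_+$. Then $J(0)=\mu$ and $J(1)=\delta+\mu-1$. Log-concavity and the Cauchy–Schwarz inequality give

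$$J(2)\le\frac{(\delta+\mu-1)^2}{\mu}\le\delta^2+\mu-1.$$

Since $S(Y)$ is uniform, Jensen's inequality gives $\ln S(\mu)\ge\mathbb E\ln S(Y)=-1$. This is the log-concave form of Grünbaum's inequality [15]. Hence $\mathbb P(Y<1)\le1-1/e$, and

$$\delta^2\le(1-1/e)\,\mathbb E(1-Y)_+^2.$$

The expectation of the right side of (14) is therefore at most

$$2\delta^2-\tfrac53\,\mathbb E(1-Y)_+^2\le\Big(2-\frac2e-\frac53\Big)\mathbb E(1-Y)_+^2\le0.\qquad∎$$

Now let $w$ be stationary and Gaussian, with continuously differentiable paths. We have $\mathbb E\sup_{[0,1]}|w|\le\mathbb E|w(0)|+\mathbb E|w'(0)|<\infty$. The Borel–Cantelli lemma then gives the standing assumption $w(t)=o(|t|)$ almost surely.

If $U$ has zero variance, the paths of $w$ are constant and $\chi=\ln|1-k|<0$. Otherwise, Gaussian regression gives

$$F(x)-F(0)=c(x)U+z(x),$$

where $c$ is deterministic and $z$ is a Gaussian process independent of $U$. Hence

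$$\mathbb P(\mathcal R\mid U=u)=\mathbb P\big(c(x)u+z(x)\le0\text{ for all rational }x\le0\big).$$

For finitely many $x$, write the values $z(x)$ as an affine image of a standard normal vector. The constraints are jointly convex in $u$ and that vector. By Prékopa's theorem, their probability is log-concave in $u$. This property passes to the decreasing limit over all rational $x\le0$.

It follows that, conditionally on $\mathcal R$, the variable $U$ has a log-concave density on $[0,\infty)$. By Lemma 1(iii), $\mathbb P(\mathcal R)>0$ and the conditional mean of $U$ is $1/\mathbb P(\mathcal R)\ge1$. Lemma 2 applies to $Y=2U/k$ and gives

$$\chi=\frac k2\,\mathbb P(\mathcal R)\,\mathbb E\big[Y\ln|1-2/Y|\ \big|\ \mathcal R\big]<0.\qquad∎$$

## Appendix E: Proof of Proposition 1

Put $\hat A=A/m$, $\nu=1-|1-k|$, $R_0=k\hat A/\nu$, and $R_1=\min(b_1,b_2)-\hat A$. Then $R_1>R_0\ge\hat A$. Let $y^+$ denote the next state.

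If $|y|\le R_1$, then $|\tau_n(y)-y|\le\hat A$ places $\tau_n(y)$ inside the allowed window. The limits are inactive, and $|y^+|\le(1-\nu)R_1+\nu R_0\le R_1$.

If $y>R_1$, the limited trigger time lies in $[R_1-\hat A,\ y+\hat A]$. Hence

$$-y+\nu(R_1-R_0)\le y^+\le y-k(R_1-\hat A).$$

The case $y<-R_1$ is symmetric. Thus $|y|$ decreases by at least a fixed positive amount per cycle until it enters the invariant interval $[-R_1,R_1]$.

Any two solutions therefore obey (2) from a deterministic cycle $N$ onward. The convergence proofs apply from that cycle, conditionally on $\mathcal F_N$. ∎
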